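\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SC}{\mathrm{SpCov}}
\newcommand{\SW}{\mathrm{SpWig}}
\DeclareMathOperator{\tr}{tr}

\title[An exact Gaussian law for contrastive divergence]{An exact Gaussian law for contrastive divergence and the equivalence of the spiked covariance and spiked Wigner models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Contrastive divergence fits an unnormalized model by comparing each observation with the output of a short Markov chain started there. Its error, like that of most estimators, is expected to be Gaussian only asymptotically. Can it be made Gaussian exactly? We show that it can. After a small change to the sampling step, the algorithm with learning rate $\eta$ has invariant law $N(\theta_*,\eta I)$ in every well-specified exponential family, however slowly the sampler mixes. A transport--entropy inequality gives exponential convergence to this law. For Gaussian data, the algorithm turns $n\gtrsim d\log d$ samples of $N(0,\Theta^{-1})$ into a matrix close in total variation to $\Theta$ plus Wigner noise of variance $O(\log n/n)$, for every $0\prec\Theta\preceq I$. The sample covariance has Gaussian error only when $n\gg d^3$. We also give a reduction in the opposite direction for well-conditioned $\Theta$, and show that the sample size is optimal up to logarithms. In particular, the spiked covariance and spiked Wigner models are computationally equivalent, up to logarithmic factors in the signal, for all $n\ge d$, all spike strengths up to one and all spike vectors.
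\end{abstract}

\maketitle

\section{Introduction}

A basic question about a learning rule is the distribution of its error. For models known only up to normalization, a standard rule is Hinton's \textit{contrastive divergence} (CD) \cite{hinton}. In an exponential family with sufficient statistic $\phi$, it reads
\begin{align}\label{eq:cd}
\theta_t=\theta_{t-1}+\eta\,\big(\phi(X_t)-\phi(X_t')\big),
\end{align}
where $X_t$ is an observation and $X_t'$ is obtained from it by a few steps of a Markov chain targeting the current model. The mean CD update need not be a gradient \cite{sutskever}, and the theory has concentrated on consistency. Yuille \cite{yuille} gave sufficient conditions for convergence. Jiang, Wu, Jin and Wong \cite{jiang} showed that at a fixed learning rate the iterates end in a random walk near the maximum likelihood estimate, and Glaser, Huang and Gretton \cite{glaser} obtained the parametric rate in mean square. The last two results require sufficiently long chains, and none identifies the law of the iterates. Even for stochastic gradient descent, the stationary law is generally Gaussian only as $\eta\to0$ \cite{pflug}, and its mean is biased at order $\eta$ \cite{dieuleveut}.

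In high dimension the difference between exact and asymptotic normality is large. Given $n$ samples of $N(0,I_d)$, the error of the sample covariance is small in operator norm once $n\gg d$. It is close in total variation to a Gaussian matrix only when $n\gg d^3$ \cite{bubeck,jiangli}.

This gap is the obstacle in a problem about computational limits of learning. Two standard models of principal component analysis, for a hidden unit vector $u\in\R^d$, are the \textit{spiked covariance} and \textit{spiked Wigner} models
\begin{align}\label{eq:spiked}
\SC(n,\beta,u)=N(0,I+\beta uu^\top)^{\otimes n},\qquad
\SW(\lambda,u)=\mathrm{Law}(\lambda uu^\top+W),
\end{align}
where $W$ is drawn from the Gaussian orthogonal ensemble (GOE). Their statistical and conjectured computational thresholds agree under the correspondence $\lambda=\beta\sqrt n$. Can each be converted into the other by an efficient algorithm which does not know $u$? Reductions into sparse principal component analysis began with Berthet and Rigollet \cite{berthet} and were developed by Brennan, Bresler and Huleihel \cite{bbh,bb19}. In the other direction, the sample covariance works when $n\gg d^3$. The closest work to ours is that of Bresler and Harbuzova \cite{bh}, who passed this barrier for a single sparse spike. They gave a reduction for $n\gg d^2$ and, by a perturbation analysis of Gram--Schmidt orthogonalization, for part of the parameter range below $d^2$. To our knowledge, the equivalence has remained open over the full range $n\ge d$, and no comparable statement was known for general covariance matrices.

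In this work we answer both questions with one construction. We apply the first half of the update \eqref{eq:cd} before running the sampler, and add a quadratic penalty to the sampler's target. For $\pm1$ spin models the penalty is constant, so only the order of operations changes. The resulting algorithm has invariant law exactly $N(\theta_*,\eta I)$. Its distance from normality is therefore a matter of forgetting the initial condition, which can happen exponentially fast. No central limit theorem is involved.

The results come in three parts. The first identifies the invariant law for an arbitrary sampler. The second proves convergence under two inequalities for relative entropy, and verifies them for Gaussian data when $\eta\lesssim1/d$. The third deduces that $n\gtrsim d\log d$ Gaussian samples and a noisy copy of their precision matrix can each be simulated from the other, with a logarithmic loss. We then apply this to the spiked models and to multiple testing, and discuss what is left open.

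\section{Background}

\subsection{Exponential families}

Let $E$ be a Euclidean space of dimension $D$, let $m$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, and let $\phi:\mathcal X\to E$ be measurable. Whenever it can be normalized, set
\begin{align}
p_\theta(dx)\propto e^{\langle\theta,\phi(x)\rangle}m(dx).
\end{align}

Our main example is the \textit{Gaussian family}. Here $m$ is Lebesgue measure on $\R^d$, $E$ is the space of symmetric matrices, and
\begin{align}\label{eq:gaussfam}
\langle A,B\rangle=\tfrac12\tr(AB),\qquad \phi(x)=-xx^\top,\qquad p_\Theta=N(0,\Theta^{-1}).
\end{align}
A standard Gaussian vector in this $E$ is a GOE matrix. Its entries on and above the diagonal are independent, with variance $2$ on the diagonal and $1$ above it.

\subsection{Notation}

We write $|\cdot|$ for Euclidean norms, including that of $E$, and $\|\cdot\|$ for the operator norm. Relative entropy is $H(\cdot|\cdot)$, total variation distance is $\TV$, and the quadratic Wasserstein distance is $\mathcal W_2$. The letter $W$ denotes a GOE matrix independent of everything else. A \textit{standard Gaussian matrix} has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants which may change from line to line.

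\subsection{Definitions and standard inequalities}

\begin{definition}[Reduction]\label{def:red}
A family of laws $(P_\vartheta)$ \textit{reduces to} $(Q_\vartheta)$ \textit{with error} $\epsilon$ if one randomized polynomial-time algorithm, which is not given $\vartheta$, maps a draw of $P_\vartheta$ to an output whose law is within $\epsilon$ of $Q_\vartheta$ in total variation, for every $\vartheta$. We work in real arithmetic, with elementary functions, eigendecompositions, and uniform and Gaussian variates as primitives.
\end{definition}

A reduction transfers any test or estimator from $(Q_\vartheta)$ to $(P_\vartheta)$, under any prior on $\vartheta$, and changes its success probability by at most $\epsilon$. We use the following known facts.

\begin{enumerate}
\item[(F1)] If $q\propto e^{-V}$ on $\R^d$ and $\nabla^2V\succeq aI$ with $a>0$, then $\mathcal W_2^2(\mu,q)\le\frac2aH(\mu|q)$ for all $\mu$ \cite{bakry,otto}.
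\item[(F2)] A polynomial $f$ of degree at most two in a Gaussian vector satisfies $\E f^4\le81(\E f^2)^2$ (Ch.~5, \cite{janson}).
\item[(F3)] For a $d\times n$ standard Gaussian matrix with $d\le n$, each of the singular value bounds $s_{\max}\le\sqrt n+\sqrt d+r$ and $s_{\min}\ge\sqrt n-\sqrt d-r$ fails with probability at most $e^{-r^2/2}$ \cite{davidson}.
\item[(F4)] If $\E\xi=0$ and $\E e^{|\xi|/8}\le5$, then $\E e^{z\xi}\le e^{Cz^2}$ for $|z|\le c$. There is a set of at most $9^d$ unit vectors $v$ such that $\|N\|\le2\max_v|v^\top Nv|$ for all symmetric $N$ (\S2.7 and \S4.4, \cite{vershynin}).
\end{enumerate}
We also use the elementary bounds
\begin{gather}
\TV\big(N(y,\tau I),N(y',\tau I)\big)\le\frac{|y-y'|}{2\sqrt\tau},\label{eq:shift}\\
\E e^{|x|^2/8}\le2^{d/2}\quad\text{for }x\sim N(0,\Sigma)\text{ in }\R^d,\ \Sigma\preceq2I.\label{eq:mgf}
\end{gather}

\subsection{Assumptions}

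The observations $X_1,X_2,\dots$ are independent with law $p_{\theta_*}$ and are independent of the initial parameter. Each is used once. The learning rate $\eta>0$ is fixed.

\section{Results}

\subsection{The invariant law}

\begin{definition}[Balanced contrastive divergence]\label{def:bcd}
For $s\in E$, let
\begin{align}\label{eq:q}
q_s(dx)\propto\exp\Big(\langle s,\phi(x)\rangle-\frac\eta2|\phi(x)|^2\Big)m(dx).
\end{align}
Let $(K_s)$ be a measurable family of Markov kernels such that $K_s$ preserves $q_s$. \textit{Balanced CD} is the iteration
\begin{align}\label{eq:bcd}
s_t=\theta_{t-1}+\eta\phi(X_t),\qquad X_t'\sim K_{s_t}(X_t,\cdot),\qquad \theta_t=s_t-\eta\phi(X_t').
\end{align}
Its \textit{heat-bath} version has $K_s(x,\cdot)=q_s$.
\end{definition}

Since $\langle s-\theta_*,\phi\rangle-\frac\eta2|\phi|^2\le|s-\theta_*|^2/(2\eta)$, the normalizing constant in \eqref{eq:q} is finite for every $s$. Consequently $\phi$ has all moments under $q_s$.

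The net update in \eqref{eq:bcd} is \eqref{eq:cd}. If $|\phi|$ is constant, as in a fully visible Boltzmann machine with $\pm1$ spins, then $q_s=p_s$ and the usual sampler can be used unchanged. For one Metropolis step with a symmetric proposal, \eqref{eq:bcd} amounts to evaluating the acceptance ratio at the midpoint of the current and proposed parameters.

\begin{theorem}[Exact Gaussian law]\label{thm:exact}
Let $\gamma=N(\theta_*,\eta I)$. If $\theta_0\sim\gamma$, then for every choice of $(K_s)$ and every $t$,
\begin{align}
(\theta_t,X_1',\dots,X_t')\sim\gamma\otimes p_{\theta_*}^{\otimes t}.
\end{align}
\end{theorem}
\begin{proof}
With respect to $ds\,m(dx)$, the pair $(s_1,X_1)$ has density proportional to
\begin{multline}\label{eq:key}
\exp\Big(-\frac{|s-\eta\phi(x)-\theta_*|^2}{2\eta}+\langle\theta_*,\phi(x)\rangle\Big)\\
=\exp\Big(-\frac{|s-\theta_*|^2}{2\eta}\Big)\exp\Big(\langle s,\phi(x)\rangle-\frac\eta2|\phi(x)|^2\Big).
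\end{multline}
The unknown $\theta_*$ has cancelled from the second factor, and the conditional law of $X_1$ given $s_1$ is $q_{s_1}$. Since $K_{s_1}$ preserves this law, $(s_1,X_1')$ is distributed as $(s_1,X_1)$. Applying the map $(s,x)\mapsto(s-\eta\phi(x),x)$ shows that $(\theta_1,X_1')$ is distributed as $(\theta_0,X_1)$, which is the claim for $t=1$.

If the claim holds at time $t-1$, then $(\theta_{t-1},X_t)$ has law $\gamma\otimes p_{\theta_*}$ conditionally on $X_1',\dots,X_{t-1}'$. The same argument then gives the claim at time $t$.
\end{proof}

\begin{remark}
The sampling step conserves $\theta+\eta\phi(x)$. This is the mechanism of Creutz's demon in microcanonical simulation \cite{creutz}, an auxiliary variable which exchanges energy with a system and thereby measures its temperature. Here the parameter is the demon and the data stream is the system. The independence of the outputs $X_t'$ is an analogue of Burke's theorem for queues \cite{burke}.
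\end{remark}

On a finite space, convergence from every starting point follows without any bound on mixing.

\begin{corollary}\label{cor:lattice}
Let $\mathcal X$ be finite, $m>0$, and $\phi(\mathcal X)\subset\mathbb Z^D$. Let $\Lambda$ be the lattice generated by the differences $\phi(x)-\phi(y)$. Suppose every $K_s$ is positive on the edges of one strongly connected directed graph on $\mathcal X$ which contains a loop. Then, for every $\theta_0$, the law of $\theta_t$ converges in total variation to the discrete Gaussian on $\theta_0+\eta\Lambda$ with weights proportional to $e^{-|\theta-\theta_*|^2/(2\eta)}$.
\end{corollary}
\begin{proof}
The chain stays in $\theta_0+\eta\Lambda$, and the coset $\theta_0+\eta\phi(x)+\eta\Lambda$ does not depend on $x$. Thus \eqref{eq:key} applies with counting measure on that coset in place of $ds$, and the discrete Gaussian is invariant.

Every observation has positive probability. Following a path from $x$ to $y$ in the graph, one edge per iteration, therefore shifts $\theta$ by $\eta(\phi(x)-\phi(y))$ with positive probability. Hence the chain is irreducible, and the loop makes it aperiodic. The convergence theorem for countable Markov chains applies.
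\end{proof}

\subsection{Entropy inequalities and convergence}

We now take the heat-bath kernel and seek a rate. Since $\log(dq_s/dq_{\tilde s})$ equals $\langle s-\tilde s,\phi\rangle$ up to a constant, the symmetrized relative entropy is
\begin{align}\label{eq:J}
J(s,\tilde s):=H(q_s|q_{\tilde s})+H(q_{\tilde s}|q_s)=\langle s-\tilde s,\ \E_{q_s}\phi-\E_{q_{\tilde s}}\phi\rangle.
\end{align}
This quantity governs the rate at which two copies of the algorithm, fed the same data, approach each other.

\begin{theorem}[Convergence to the Gaussian law]\label{thm:contract}
Let $\G\subset E$ be a Borel set, $0<\alpha\le1/\eta$ and $\rho\ge0$. Suppose that for all $s,\tilde s\in\G$,
\begin{align}\label{eq:hyp}
J(s,\tilde s)\ge\alpha|s-\tilde s|^2,\qquad
\mathcal W_2^2(\phi_\#q_s,\phi_\#q_{\tilde s})\le\frac{J(s,\tilde s)}\eta+\rho.
\end{align}
Consider the heat-bath chain started at a point $\theta_0$, and the one started from $\gamma$. Let $e_n$ be the sum of their probabilities of having $s_t\notin\G$ for some $t\le n$. Then for $\tau>0$ and an independent standard Gaussian $Z\in E$, the first chain satisfies
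\begin{multline}
\TV\big(\theta_n+\sqrt\tau Z,\ N(\theta_*,(\eta+\tau)I)\big)\\
\le e_n+\frac1{2\sqrt\tau}\Big(e^{-\alpha\eta n}\big(|\theta_0-\theta_*|^2+\eta D\big)+\frac{\eta\rho}\alpha\Big)^{1/2}.
\end{multline}
\end{theorem}
\begin{proof}
Mark the chain started from $\gamma$ with tildes. Give both chains the same observations, and at each step couple $\phi(X_t')$ and $\phi(\tilde X_t')$ optimally for $\mathcal W_2$. Such couplings can be chosen measurably (Corollary 5.22, \cite{villani}). With $\delta_t=\theta_t-\tilde\theta_t$, we have
\begin{align}
s_t-\tilde s_t=\delta_{t-1},\qquad \delta_t=\delta_{t-1}-\eta\big(\phi(X_t')-\phi(\tilde X_t')\big).
\end{align}
Let $\mathcal F_t$ contain everything drawn before $X_t'$ and $\tilde X_t'$. Let $A_t\in\mathcal F_t$ be the event that $s_j,\tilde s_j\in\G$ for all $j\le t$. On $A_t$, \eqref{eq:J} and \eqref{eq:hyp} give
\begin{align*}
\E\big[|\delta_t|^2\,\big|\,\mathcal F_t\big]
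&=|\delta_{t-1}|^2-2\eta J(s_t,\tilde s_t)+\eta^2\mathcal W_2^2(\phi_\#q_{s_t},\phi_\#q_{\tilde s_t})\\
&\le(1-\alpha\eta)|\delta_{t-1}|^2+\eta^2\rho.
\end{align*}
The events $A_t$ decrease and $\E|\delta_0|^2=|\theta_0-\theta_*|^2+\eta D$, so
\begin{align}
\E\big[|\delta_n|^21_{A_n}\big]\le e^{-\alpha\eta n}\big(|\theta_0-\theta_*|^2+\eta D\big)+\eta\rho/\alpha.
\end{align}
By Theorem \ref{thm:exact}, $\tilde\theta_n+\sqrt\tau Z$ has law exactly $N(\theta_*,(\eta+\tau)I)$. Conditioning on $(\theta_n,\tilde\theta_n)$ and using \eqref{eq:shift}, the distance in question is at most $\Pr[A_n^c]+\E[|\delta_n|1_{A_n}]/(2\sqrt\tau)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We verify the hypotheses for the Gaussian family \eqref{eq:gaussfam}. With data covariance $\Sigma$, the iteration is
\begin{align}\label{eq:gausscd}
S_t=\Theta_{t-1}-\eta X_tX_t^\top,\qquad X_t'\sim q_{S_t},\qquad \Theta_t=S_t+\eta X_t'X_t'^\top,
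\end{align}
where $q_S(x)\propto\exp(-\frac12x^\top Sx-\frac\eta4|x|^4)$. For the rest of this subsection,
\begin{align}\label{eq:regime}
\G=\{S:\|S-I\|\le\tfrac12\},\qquad \eta d\le c_0,
\end{align}
where $c_0$ is a sufficiently small absolute constant. The constants $c,C$ below do not depend on $c_0$.

\begin{lemma}[Comparison with a Gaussian]\label{lem:compare}
For each $S\in\G$ there is a centered Gaussian $g$, with covariance between $\frac12I$ and $2I$, such that $dq_S/dg\le2$. Moreover,
\begin{align}\label{eq:moments}
\big\|\E_{q_S}[xx^\top]-S^{-1}\big\|\le C\sqrt{\eta d},\qquad
\Var_{q_S}\langle A,\phi\rangle\ge\tfrac18|A|^2\quad(A\in E).
\end{align}
\end{lemma}
\begin{proof}
The function $a\mapsto a-\eta\tr(S+aI)^{-1}$ is negative at $0$ and nonnegative at $2\eta d$. Let $a\in[0,2\eta d]$ be a zero, and put $T=(S+aI)^{-1}$ and $g=N(0,T)$. Then $\frac12I\preceq T\preceq2I$. Expanding the square shows that
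\begin{align}\label{eq:w}
\frac{dq_S}{dg}=\frac w{\E_gw},\qquad w(x)=\exp\Big(-\frac\eta4\Big(|x|^2-\frac a\eta\Big)^2\Big)\le1.
\end{align}
Under $g$, the variable $|x|^2$ has mean $a/\eta$ and variance $2\tr T^2\le8d$. Jensen's inequality gives $\E_gw\ge e^{-2\eta d}$. Hence $dq_S/dg\le e^{2\eta d}\le2$ and $\chi^2(q_S|g)\le e^{2\eta d}-1\le4\eta d$. By Cauchy--Schwarz,
\begin{align}\label{eq:transfer}
|\E_{q_S}f-\E_gf|\le2\sqrt{\eta d\,\Var_gf},\qquad f\in L^2(g).
\end{align}
For a unit vector $v$, the function $f=(v^\top x)^2$ has $\Var_gf\le8$. Together with $\|T-S^{-1}\|\le4a\le8\eta d$, this gives the first bound in \eqref{eq:moments}.

For the second, let $f=\langle A,\phi\rangle-\E_g\langle A,\phi\rangle$. Then $\E_gf^2=\frac12\tr(ATAT)\ge\frac14|A|^2$. Applying \eqref{eq:transfer} to $f$ and to $f^2$, and using (F2),
\begin{align*}
\Var_{q_S}f=\E_{q_S}f^2-(\E_{q_S}f)^2\ge\big(1-18\sqrt{\eta d}-4\eta d\big)\E_gf^2\ge\tfrac18|A|^2.
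\end{align*}
\end{proof}

\begin{lemma}[Entropy inequalities]\label{lem:ineq}
The inequalities \eqref{eq:hyp} hold on $\G$ with $\alpha=\frac18$ and $\rho=Ce^{-c/\eta}$.
\end{lemma}
\begin{proof}
Let $S,\tilde S\in\G$ and $A=S-\tilde S$. Differentiating the mean of $\phi$ along the segment between them, which lies in $\G$, we get from \eqref{eq:J} and \eqref{eq:moments}
\begin{align}
J(S,\tilde S)=\int_0^1\Var_{q_{\tilde S+rA}}\langle A,\phi\rangle\,dr\ge\tfrac18|A|^2.
\end{align}

The potential of $q_S$ has Hessian at least $\frac12I$, because $|x|^4$ is convex. By (F1), there is a coupling $(x,\tilde x)$ of $q_S$ and $q_{\tilde S}$ with $\E|x-\tilde x|^2\le4J(S,\tilde S)$. Put $M=\max(|x|^2,|\tilde x|^2)$. The identity $xx^\top-\tilde x\tilde x^\top=(x-\tilde x)x^\top+\tilde x(x-\tilde x)^\top$ gives
\[
|\phi(x)-\phi(\tilde x)|^2\le2M|x-\tilde x|^2.
\]
We also have $|\phi(x)-\phi(\tilde x)|^2=\frac12(|x|^4+|\tilde x|^4)-(x^\top\tilde x)^2\le M^2$. Using the first bound when $M\le1/(8\eta)$ and the second otherwise,
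\begin{align}
\E|\phi(x)-\phi(\tilde x)|^2\le\frac{J(S,\tilde S)}\eta+\E\big[M^2\,1_{M>1/(8\eta)}\big].
\end{align}
Since $M^2\le Ce^{M/16}$, the last term is at most $Ce^{-1/(128\eta)}\E e^{M/8}$. Lemma \ref{lem:compare} and \eqref{eq:mgf} give $\E e^{M/8}\le4\cdot2^{d/2}$. The claim follows because $d\le c_0/\eta$.
\end{proof}

It remains to keep the iterates in $\G$. The norm of $E$ is too coarse for this, so we estimate the operator norm directly.

\begin{lemma}[Confinement]\label{lem:confine}
If $\|\Sigma-I\|\le\frac1{24}$ and $\Theta_0=I$, then $e_n\le Cne^{-c/\eta}$.
\end{lemma}
\begin{proof}
Let $B_t$ be the event that $\|\Theta_{t-1}-I\|\le\frac14$ and $\eta|X_t|^2\le\frac1{200}$. It implies $S_t\in\G$. By \eqref{eq:mgf},
\begin{align}\label{eq:datatail}
\Pr\big[\eta|X_t|^2>\tfrac1{200}\big]\le2^{d/2}e^{-1/(1600\eta)}\le e^{-c/\eta}.
\end{align}

For the chain started from $\gamma$, Theorem \ref{thm:exact} says that $\Theta_{t-1}$ is distributed as $\Sigma^{-1}+\sqrt\eta W$. We have $\|\Sigma^{-1}-I\|\le\frac1{23}$. Writing $W=(\Gamma+\Gamma^\top)/\sqrt2$ with $\Gamma$ standard Gaussian, (F3) gives $\Pr[\sqrt\eta\|W\|>\frac18]\le e^{-c/\eta}$. A union bound over $t$ settles this chain.

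For the chain started at $I$, define
\[
M_t=\E_{q_{S_t}}[xx^\top],\qquad U_t=\Sigma-X_tX_t^\top,\qquad V_t=1_{B_t}\big(X_t'X_t'^\top-M_t\big).
\]
On $B_t$, the update \eqref{eq:gausscd} can be written as
\begin{gather}
\Theta_t-I=(1-\eta)(\Theta_{t-1}-I)+\eta(R_t+U_t+V_t),\label{eq:ar}\\
R_t=(M_t-\Theta_{t-1}^{-1})+(\Theta_{t-1}^{-1}+\Theta_{t-1}-2I)+(I-\Sigma).\notag
\end{gather}
On this event $\|S_t^{-1}-\Theta_{t-1}^{-1}\|\le2\cdot\frac43\cdot\frac1{200}$, so by \eqref{eq:moments} the first term of $R_t$ has norm at most $\frac1{24}$. The second has eigenvalues $(y-1)^2/y$ with $|y-1|\le\frac14$, so its norm is at most $\frac1{12}$. Thus $\|R_t\|\le\frac16$ on $B_t$.

Now let $N_t=\eta\sum_{j\le t}(1-\eta)^{t-j}(U_j+V_j)$ and fix a unit vector $v$. The variables $v^\top U_1v,\ v^\top V_1v,\ v^\top U_2v,\dots$ form a martingale difference sequence. By Lemma \ref{lem:compare} and the one-dimensional case of \eqref{eq:mgf}, each such variable $\xi$ satisfies $\E[e^{|\xi|/8}\mid\text{past}]\le2\sqrt2\,e^{1/2}\le5$. Hence (F4) gives, for $|z|\le c$,
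\begin{align}
\E\exp\Big(\frac z\eta\,v^\top N_tv\Big)\le\exp\Big(2Cz^2\sum_{i\ge0}(1-\eta)^{2i}\Big)\le e^{2Cz^2/\eta}.
\end{align}
Taking $|z|$ to be a small absolute constant yields $\Pr[|v^\top N_tv|>\frac1{24}]\le2e^{-c/\eta}$. The net in (F4) then gives
\begin{align}\label{eq:noisetail}
\Pr\big[\|N_t\|>\tfrac1{12}\big]\le2\cdot9^de^{-c/\eta}\le2e^{-c/(2\eta)}.
\end{align}

Suppose none of the events in \eqref{eq:datatail} and \eqref{eq:noisetail} occurs up to time $n$. Then $B_1$ holds. If $B_1,\dots,B_t$ hold, iterating \eqref{eq:ar} gives $\|\Theta_t-I\|\le\frac16+\|N_t\|\le\frac14$. By induction $B_t$ holds for all $t\le n$, and a union bound completes the proof.
\end{proof}

\begin{corollary}[Gaussian error in high dimension]\label{cor:gauss}
If $\|\Sigma-I\|\le\frac1{24}$, $\eta d\le c_0$ and $\Theta_0=I$, then for $n\ge1$,
\begin{align}\label{eq:gausstv}
\TV\big(\Theta_n+\sqrt\eta\,W,\ \Sigma^{-1}+\sqrt{2\eta}\,W\big)\le\eta^{-1}e^{-\eta n/16}+Cne^{-c/\eta}.
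\end{align}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:contract} with $\tau=\eta$, using Lemmas \ref{lem:ineq} and \ref{lem:confine} and the bound $|I-\Sigma^{-1}|^2+\eta D\le d\le1/\eta$.
\end{proof}

\subsection{Equivalence of samples and noisy precision matrices}

A preliminary whitening step removes the assumption that $\Sigma$ is near $I$, and a separate construction gives the converse. Both directions use a standard device: Gaussian noise of known covariance is made isotropic by adding independent noise of the complementary covariance (see e.g.\ \cite{bb20}). The converse also uses Gaussian cloning \cite{bbh}, and the fact that averaging consecutive Langevin iterates removes the discretization bias for a Gaussian target, which underlies the scheme of Leimkuhler and Matthews \cite{leimkuhler}.

\begin{theorem}[Two-way reduction]\label{thm:equiv}
Let $0<\epsilon\le\frac14$.
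\begin{enumerate}
\item[(a)] Let $\ell=\log(n/\epsilon)$, and suppose $n\ge C(d+\ell)\ell$ and $\sigma^2\ge C\ell/n$. Over all $0\prec\Theta\preceq I$, the family $N(0,\Theta^{-1})^{\otimes n}$ reduces to $\Theta+\sigma W$ with error $\epsilon$.
\item[(b)] Let $\kappa\ge1$ and $\ell=\log(\kappa n/\epsilon)$, and suppose $n\ge d+\ell$ and $\sigma^2\le c/(\kappa^2\ell n)$. Over all $\kappa^{-1}I\preceq\Theta\preceq I$, the family $\Theta+\sigma W$ reduces to $N(0,\Theta^{-1})^{\otimes n}$ with error $\epsilon$.
\end{enumerate}
The running times are polynomial in $n$, and in $\kappa$ for (b).
\end{theorem}
\begin{proof}
(a) Let $n'=\lfloor n/2\rfloor$ and $\eta=48\ell/n'$. By hypothesis, $1/\eta$ is at least a large multiple of $d+\ell$. Thus $\eta d\le c_0$, and after $n'$ steps each of the two terms in \eqref{eq:gausstv}, as well as the bound of Lemma \ref{lem:confine}, is at most $\epsilon/5$.

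Let $\hat\Sigma$ be the sample covariance of the first $n'$ observations and $P=\hat\Sigma^{-1}$. By (F3), with probability at least $1-\epsilon/5$,
\begin{align}\label{eq:whiten}
\|\Theta^{1/2}\hat\Sigma\Theta^{1/2}-I\|\le\tfrac1{25}.
\end{align}
This implies $\|P\|\le2$, and the algorithm stops with an arbitrary output if $\|P\|>2$. Condition on a $\hat\Sigma$ satisfying \eqref{eq:whiten}. Multiplied by $P^{1/2}$, the next $n'$ observations have precision matrix $\tilde\Theta=\hat\Sigma^{1/2}\Theta\hat\Sigma^{1/2}$. It has the same eigenvalues as $\Theta^{1/2}\hat\Sigma\Theta^{1/2}$, so $\|\tilde\Theta^{-1}-I\|\le\frac1{24}$.

Corollary \ref{cor:gauss}, applied to these observations, produces a matrix $Y$ within $2\epsilon/5$ of $\tilde\Theta+\sqrt{2\eta}W$. Then $P^{1/2}YP^{1/2}$ is equally close to
\[
\Theta+\sqrt{2\eta}\,P^{1/2}WP^{1/2}.
\]
The map $W\mapsto P^{1/2}WP^{1/2}$ has norm at most $2$ on $E$. The noise is therefore Gaussian with a known covariance operator bounded by $8\eta I\preceq\sigma^2I$. Adding the complementary noise gives $\Theta+\sigma W$, whose law does not depend on $\hat\Sigma$.

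It remains to sample $q_S$ efficiently for $S\in\G$. Formula \eqref{eq:w} holds for every $a\ge0$ with $g=N(0,(S+aI)^{-1})$. Proposing from $g$ and accepting with probability $w$ is thus an exact sampler. Bisection finds $a\in[0,2\eta d]$ with $|a-\eta\tr(S+aI)^{-1}|\le\sqrt\eta$ in $O(\log n)$ steps. For this $a$, Jensen's inequality bounds the acceptance probability below by $e^{-2\eta d-1/4}\ge\frac12$. We stop if some $S_t$ leaves $\G$, or if $\lceil\log_2(5n/\epsilon)\rceil$ consecutive proposals are rejected. Each event has probability at most $\epsilon/5$, so the total error is at most $\epsilon$.

(b) Put $A=I-\Theta$, so that $0\preceq A\preceq(1-1/\kappa)I$, and let $L=1+\lceil\kappa\ell\rceil$. Consider the recursion on $d\times n$ matrices
\begin{align}\label{eq:ideal}
\Xi_0=0,\qquad \Xi_l=A\,\Xi_{l-1}+\sqrt2\,\Gamma_l\quad(1\le l\le L),
\end{align}
with independent standard Gaussian $\Gamma_l$. The columns of $\Xi_l$ are independent centered Gaussians with covariance $T_l=2(I-A^{2l})(I-A^2)^{-1}\preceq2\kappa I$. The columns of $\frac12(\Xi_{L-1}+\Xi_L)$ are independent with covariance
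\begin{align}
\tfrac14\big((I+A)^2T_{L-1}+2I\big)=\Theta^{-1}\big(I-\tfrac12(I+A)A^{2L-2}\big).
\end{align}
In an eigenbasis of $\Theta$, each variance is its target value times $1-r$ for some $0\le r\le e^{-2\ell}$. This contributes $\frac12(-r-\log(1-r))\le r^2/2$ to the relative entropy. By Pinsker's inequality, $\frac12(\Xi_{L-1}+\Xi_L)$ is within $\frac12\sqrt{nd}\,e^{-2\ell}\le\epsilon/2$ of $N(0,\Theta^{-1})^{\otimes n}$.

We simulate \eqref{eq:ideal} from $Y=\Theta+\sigma W$. Draw independent $d\times d$ standard Gaussian matrices $G_1,\dots,G_L$, and set
\[
\bar G=\frac1{2L}\sum_l(G_l+G_l^\top),\qquad Y_l=Y+\sigma\sqrt{2L}\,(G_l-\bar G).
\]
The sequence $(\bar G,\dots,\bar G)$ is the orthogonal projection of $(G_l)$ onto constant symmetric sequences. Hence $\bar G$ is independent of the residuals $G_l-\bar G$. Since $\sqrt{2L}\,\bar G$ is a GOE matrix, it follows that $Y_l=\Theta+\sigma\sqrt{2L}\,Z_l$ with $Z_1,\dots,Z_L$ independent standard Gaussian matrices. Starting from zero, compute
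\begin{align}\label{eq:sim}
\Xi_l=(I-Y_l)\Xi_{l-1}+\Gamma_l'\big(2I_n-2L\sigma^2\,\Xi_{l-1}^\top\Xi_{l-1}\big)^{1/2}
\end{align}
with fresh standard Gaussian $\Gamma_l'$, stopping if $L\sigma^2\|\Xi_{l-1}\|^2>1$.

Given the past, the rows of $\sigma\sqrt{2L}\,Z_l\Xi_{l-1}$ are independent Gaussians with covariance $2L\sigma^2\Xi_{l-1}^\top\Xi_{l-1}$. The total noise in \eqref{eq:sim} thus has independent rows with covariance $2I_n$. So \eqref{eq:sim} has exactly the transitions of \eqref{eq:ideal} until it stops. For \eqref{eq:ideal}, (F3) gives $\|\Xi_l\|^2\le2\kappa(4\sqrt n)^2$ except with probability $e^{-2n}$. The hypothesis on $\sigma$ ensures $32\kappa nL\sigma^2\le1$. The stopping probability is therefore at most $Le^{-2n}\le(2+\kappa\ell)e^{-2\ell}\le\epsilon/2$, where we used $n\ge\max(\ell,3)$. Returning $\frac12(\Xi_{L-1}+\Xi_L)$ proves the claim.
\end{proof}

The requirement $n\gtrsim d$ in part (a) cannot be relaxed by more than logarithmic factors. The construction below is the usual one for estimating a single entry of a precision matrix \cite{ren}.

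\begin{theorem}[Necessity of the sample size]\label{thm:lower}
Let $d\ge2$. Suppose some Markov kernel, efficient or not, maps $N(0,\Theta^{-1})^{\otimes n}$ to within $\frac1{10}$ of $\Theta+\sigma W$ for all $\frac14I\preceq\Theta\preceq I$. Then $\sigma^2\ge c\min(1,d/n^2)$.
\end{theorem}
\begin{proof}
Let $a^2=\frac14\min(1,\sqrt{d-1}/n)$. Let $v$ have first coordinate zero and other coordinates independent and uniform on $\{\pm(d-1)^{-1/2}\}$. With $\mathbf e$ the first basis vector, put $\Delta_v=a(\mathbf ev^\top+v\mathbf e^\top)$. We compare the covariances $2I$ and $2(I+\Delta_v)$. Their inverses lie in the stated class, and have $(1,1)$ entries $\frac12$ and $\frac1{2(1-a^2)}$.

Let $P_0$ be the law of the sample under the first covariance, and $P_1$ the mixture over $v$ of its laws under the second. For an independent copy $v'$, Gaussian integration gives
\begin{align*}
1+\chi^2(P_1|P_0)&=\E\det(I-\Delta_v\Delta_{v'})^{-n/2}=\E(1-a^2v^\top v')^{-n}\\
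&\le\E e^{2na^2|v^\top v'|}\le2e^{2n^2a^4/(d-1)}\le2e^{1/8}.
\end{align*}
Thus $\TV(P_0,P_1)\le\frac12(2e^{1/8}-1)^{1/2}<0.6$. Apply the kernel and keep the $(1,1)$ entry. We find that two Gaussians of variance $2\sigma^2$, with means at least $a^2/2$ apart, are within $0.8$ in total variation. This forces $\sigma\ge ca^2$.
\end{proof}

\section{Applications}

We first return to the spiked models \eqref{eq:spiked}. When $n\ge d$, ordinary principal component analysis detects spikes with $\beta>\sqrt{d/n}$, so $\beta\le1$ contains the whole range in which the problem is believed to be hard.

\begin{corollary}[Equivalence of the spiked models]\label{cor:spiked}
Let $n\ge\max(d,C)$ and write $b=\beta/(1+\beta)$. The following reductions hold over all unit vectors $u$ and all $\beta\in[-\frac12,1]$, including the null case $\beta=0$.
\begin{enumerate}
\item[(i)] $\SW(Cb\sqrt{n\log n},u)$ reduces to $\SC(n,\beta,u)$ with error $1/n$.
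\item[(ii)] If $n\ge Cd\log n$, then $\SC(n,\beta,u)$ reduces to $\SW(cb\sqrt{n/\log n},u)$ with error $1/n$.
\item[(iii)] Over $\beta\in[0,1]$, and with no further condition on $n$, $\SC(n,\beta,u)$ reduces to $\SW(\lambda,u)$ with error $C/\sqrt{\log n}$, where $\lambda=\lambda(n,\beta)$ is within absolute constant factors of $\beta\sqrt n/\log^2n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Multiplied by $\sqrt2$, the samples have precision matrix $\Theta=\frac12(I-buu^\top)$, which lies between $\frac14I$ and $I$. The invertible map $Y\mapsto(\frac12I-Y)/\sigma$ takes $\Theta+\sigma W$ to $\SW(b/(2\sigma),u)$. Part (ii) is therefore Theorem \ref{thm:equiv}(a) with $\epsilon=1/n$. Part (i) is Theorem \ref{thm:equiv}(b) with $\kappa=4$, $\epsilon=1/n$ and $2n$ samples, of which we keep $n$.

For (iii), we trade signal for samples by a random rotation, as in \cite{bbh,bb19}. Let $h=1/\log n$ and $N=\lceil C'n\log n\rceil$, with $C'$ an absolute constant large enough that (ii) applies to $N$ samples. Write the data matrix as $\Gamma+\sqrt\beta\,ug^\top$, with $\Gamma$ standard Gaussian and $g\sim N(0,I_n)$ independent. Multiply it by $\sqrt h$ and add independent $N(0,1-h)$ entries. Append $N-n$ standard Gaussian columns, and multiply on the right by a Haar orthogonal matrix. The result is distributed as
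\[
\Gamma'+\sqrt{h\beta}\,|g|\,u\omega^\top,
\]
where $\Gamma'$ is a $d\times N$ standard Gaussian matrix, $\omega$ is uniform on the unit sphere of $\R^N$, and $\Gamma',|g|,\omega$ are independent.

Let $\beta'=h\beta n/N$. The law $\SC(N,\beta',u)$ has the same form, with $\sqrt{h\beta}\,|g|$ replaced by $\sqrt{\beta'}\,|g'|$ and $g'\sim N(0,I_N)$. We have $\E(|g|-\sqrt n)^2\le\E(|g|^2-n)^2/n=2$, and likewise for $g'$. Since $h\beta n=\beta'N$, \eqref{eq:shift} bounds the distance between the two laws by
\[
\tfrac12\,\E\Big|\sqrt{h\beta}\,|g|-\sqrt{\beta'}\,|g'|\Big|\le\sqrt{2h}.
\]
Now (ii) gives $\lambda=c\frac{\beta'}{1+\beta'}\sqrt{N/\log N}$, which has the stated order.
\end{proof}

\begin{example}[Transfer of algorithms and hardness]
Corollary \ref{cor:spiked} preserves the dimension and the vector $u$. Any prior on $u$, sparse or otherwise, therefore has the same polynomial-time detection and recovery thresholds in the two models under $\lambda=\beta\sqrt n$, up to logarithmic factors and within the stated range. Changing the sign of a spiked Wigner matrix changes the sign of $\lambda$. So for $n\ge Cd\log n$, positive and negative spikes are also equivalent in the covariance model, again up to logarithms. Theorem \ref{thm:equiv} applies equally to perturbations of any rank.
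\end{example}

\begin{example}[Testing edges of a Gaussian graphical model]
Suppose $\Theta\preceq I$, and let $Y$ be the output of Theorem \ref{thm:equiv}(a). Up to a total error $\epsilon$, the $\binom d2$ scores $Y_{ij}/\sigma$ are independent, and are standard normal wherever $\Theta_{ij}=0$. The Benjamini--Hochberg procedure \cite{benjamini} at level $q$ then has false discovery rate at most $q+\epsilon$. This holds in finite samples and needs no sparsity. The price is a standard error of order $\sqrt{\ell/n}$ in place of $1/\sqrt n$.
\end{example}

\section{Discussion}

The cancellation in \eqref{eq:key} drives the argument. Once the parameter has Gaussian error of variance $\eta$, the conditional law of an observation given $\theta+\eta\phi(X)$ is free of $\theta_*$. A learner can therefore sample from a Gaussian centered at the unknown parameter by Markov chain Monte Carlo. For covariance matrices the dimension enters only through $\eta d\lesssim1$, and about $\eta^{-1}\log n$ observations suffice to forget the initial condition.

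Our statements concern the balanced iteration \eqref{eq:bcd} with well-specified data, and we claim no exact law for CD in its usual order of operations. Three questions remain. First, the logarithmic losses in Theorem \ref{thm:equiv} prevent the transfer of sharp constants, and we do not know whether they are necessary. Second, Theorem \ref{thm:lower} excludes a reduction for all precision matrices when $n$ is far below $d$, but not one designed for sparse spikes. Third, Corollary \ref{cor:lattice} gives no rate. A high-dimensional rate for spin systems would relate the learning of Ising models to Gaussian matrix denoising in the same way.

\end{document}
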